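# Recovering the value function from the stopping region in a spectrally negative Lévy model with Gaussian reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted optimal stopping of a spectrally negative Lévy process with finite mean. The reward is a sample path of a stationary Gaussian process whose spectral density is comparable to $(1+|\lambda|)^{-1-2\nu}$. We assume that $\nu$ lies below the lower scaling index of the Laplace exponent, which is automatic for $\nu<1$. We prove that the value function is almost surely a function of the stopping region alone if and only if
$$\int_0^1 W^{(q)}(x)\,x^{-1-\nu}\,dx=\infty,$$
where $W^{(q)}$ is the scale function, and we give a reconstruction formula. The same integral, cut off at $\varepsilon$, gives up to constants the mean number per unit length of continuation intervals longer than $\varepsilon$. It also decides whether the stopping region is discrete or perfect. For an Ornstein–Uhlenbeck reward and an $\alpha$-stable process, the value function can be recovered exactly when $\alpha\le 3/2$.

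**Key words:** Optimal stopping; spectrally negative Lévy processes; scale functions; representing measure; Palm distribution; log-concavity.

## 1. Introduction

### 1.1. The problem

Let $X$ be a Lévy process without positive jumps, and let $\mathbb P_x$ and $\mathbb E_x$ refer to the starting point $x$. We shall assume that $X_1$ is integrable, so that its Laplace exponent and generator take the form
$$\psi(\theta)=\psi'(0+)\theta+\tfrac12\sigma^2\theta^2+\int_{(-\infty,0)}(e^{\theta z}-1-\theta z)\,\Pi(dz),$$
$$\mathcal Lf(x)=\psi'(0+)f'(x)+\tfrac12\sigma^2f''(x)+\int_{(-\infty,0)}[f(x+z)-f(x)-zf'(x)]\,\Pi(dz).$$
Fix a discount rate $q$, and let $\Phi(q)$ be the largest root of $\psi=q$. For a reward $g$, the value function, stopping region and continuation region are
$$v(x)=\sup_\tau\mathbb E_x[e^{-q\tau}g(X_\tau);\tau<\infty],\qquad \Gamma=\{v=g\},\qquad C=\{v>g\}.$$

Suppose that an observer knows $X$ and $q$ and sees where it is optimal to stop, but does not see the reward. **Does $\Gamma$ determine $v$?**

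With no information on $g$ it does not. One can double $g$, or add the potential of a measure carried by $\Gamma$, without moving $\Gamma$. We therefore ask the question for a typical reward. The function $g$ is drawn in advance from a known law $\mathbf P$, with expectation $\mathbf E$, and is revealed to the stopper only.

We write $A\lesssim B$ if $A\le cB$ with a constant depending only on $X$, $q$, $\mathbf P$ and fixed test functions or exponents. We write $A\asymp B$ if also $B\lesssim A$.

**Assumption 1.** We have $q>0$, the paths of $X$ are not monotone, and $\int_{(-\infty,-1)}|z|\,\Pi(dz)<\infty$.

**Assumption 2.**

(i) $g$ is a continuous stationary Gaussian process with mean $\bar g$ and spectral density $s(\lambda)\asymp(1+|\lambda|)^{-1-2\nu}$, where $\nu>0$.

(ii) For some $\alpha>\nu$, we have $\psi(\theta')/\psi(\theta)\gtrsim(\theta'/\theta)^\alpha$ whenever $\theta'\ge\theta\ge\Phi(q)$.

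Part (i) covers the Matérn processes, and $\nu=1/2$ includes the Ornstein–Uhlenbeck process. Since $\psi(\theta)/\theta$ increases, (ii) is no restriction when $\nu<1$. If $\sigma>0$, it holds for all $\nu<2$. By ergodicity $v>0$ almost surely, so the non-negative reward $g^+$ has the same $v$ and $\Gamma$ as $g$. Both assumptions are in force except in Section 7.2.

With $W^{(q)}$ the scale function of $X$, put
$$\Lambda(\varepsilon)=1+\int_\varepsilon^1\frac{W^{(q)}(x)}{x^{1+\nu}}\,dx,\qquad 0<\varepsilon\le1,$$
and consider the condition
$$\int_0^1\frac{W^{(q)}(x)}{x^{1+\nu}}\,dx=\infty. \tag{D}$$
We prove the following.

1. The function $v$ is almost surely equal to a Borel function of the closed set $\Gamma$ if and only if (D) holds (Propositions 5.1 and 6.1).
2. For small $\varepsilon$, the mean number per unit length of components of $C$ longer than $\varepsilon$ is comparable to $\Lambda(\varepsilon)$ (Proposition 4.1).
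3. Almost surely, $\Gamma$ is a perfect null set under (D), and is locally finite otherwise (Proposition 4.1).

### 1.2. Literature review and research motivation

Our starting point is the work of Egami and Koike [10]. They treat piecewise smooth rewards that are strictly subharmonic on a set with finitely many components, and they exhibit continuation regions made of several intervals. Their tools include the scale function and the measure obtained by applying $q-\mathcal L$ to a candidate value function. The use of such representing measures for Lévy processes goes back to Mordecki and Salminen [18]. We keep these two objects, pass to rough rewards, and ask how much information the continuation intervals carry.

Other inverse problems for optimal stopping have been studied. Hobson and Klimmek [12] recover a diffusion from a family of values. Kruse and Strack [14] find a time-dependent payment that makes a given rule optimal. To our knowledge, recovering the value from a single stopping region has not been considered.

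A second line of work concerns concave majorants, to which optimal stopping reduces when $X$ is a Brownian motion. Groeneboom [11] showed that the concave majorant of a Brownian path has locally finitely many vertices in $(0,\infty)$. For integrated Brownian motion with a parabolic drift, Sinai [21] showed that the contact set has dimension $1/2$, and Bertoin [4] described it by a subordinator. Molchan [17] found the dimension for integrated fractional Brownian motion. For a regenerative set, recovering the local time from the set is classical and is due to Lévy and Kingman [13].

These results either use the Markov structure of the random function or identify only an exponent. In our model the reward need not be Markovian, the jumps of $X$ couple different continuation intervals, and $\psi$ need not vary regularly. Moreover, exponents do not decide (D), as Section 7.1 shows.

The key observation is that the value is a convex functional of the reward. As a result, the law of the reward seen from a typical point of the representing measure is a limit of log-concave perturbations of $\mathbf P$. The Brascamp–Lieb inequality [8] then plays the role that independence plays for regenerative sets.

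Several devices are borrowed. We approximate by stopping at Poisson times, as in Dupuis and Wang [9]. Cameron–Martin shifts are combined with stationarity in [17]. Counting contact points by Gaussian integration by parts appears in Meyer and Woodroofe [16], and a second-order version appears in Bellec and Zhang [2]. Averaging over scales follows Bedford and Fisher [1].

Section 2 collects the tools, and Section 3 studies the representing measure. Section 4 counts the continuation intervals. Sections 5 and 6 prove that (D) is necessary and sufficient for recovery. Section 7 gives examples.

## 2. Mathematical tools

### 2.1. Scale functions and resolvents

As $q$ is fixed, we write $W=W^{(q)}$. This function vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi-q)$. Put $T_A=\inf\{t\ge0:X_t\in A\}$ and
$$H_Af(x)=\mathbb E_x[e^{-qT_A}f(X_{T_A});T_A<\infty],\qquad R_rf(x)=\mathbb E_x\int_0^\infty e^{-rt}f(X_t)\,dt.$$
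We abbreviate $R=R_q$ and $H_{0,d}=H_{\mathbb R\setminus[0,d]}$. A hat refers to the dual process $-X$. We use the following facts from [15, Chapter 8] and [3, Chapter II].

**(W1)** From $x\in(0,d)$, the process leaves $[0,d]$ at $d$ with discounted probability $W(x)/W(d)$. Its discounted occupation measure up to the exit time has a density bounded by $W(d)$.

**(W2)** We have $Rf(x)=\int u_y(x)f(y)\,dy$, where $u_y(x)=\Phi'(q)e^{\Phi(q)(x-y)}-W(x-y)$. If $W(0)=0$, then $u_y(x)=\Phi'(q)\,\mathbb E_x[e^{-qT_{\{y\}}}]$, and $u_y$ is bounded, continuous and strictly positive.

**(W3)** (Hunt's switching identity.) For closed $A$, the kernels $H_AR$ and $\hat H_A\hat R$ are adjoint with respect to Lebesgue measure.

For $\theta\ge0$, let
$$\Psi(\theta)=1+\theta+\sigma^2\theta^2+\int(\theta^2z^2\wedge\theta|z|)\,\Pi(dz).$$
This function is increasing, and $\Psi(2\theta)\le4\Psi(\theta)$.

**Lemma 2.1.** *We have $\psi\asymp\Psi$ on $[\Phi(q),\infty)$, $|q-\psi(i\lambda)|\asymp\Psi(|\lambda|)$ on $\mathbb R$, and $W(x)\asymp1/(x\Psi(1/x))$ on $(0,2]$.*

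*Proof.* For $t>0$,
$$e^{-it}-1+it=-(1-\cos t)+i(t-\sin t).$$
The two brackets are non-negative. Their sum is comparable to $t^2\wedge t$, as is $e^{-t}-1+t$. Hence $\psi(\theta)-\psi'(0+)\theta$ and $|\psi(i\theta)-i\psi'(0+)\theta|$ are both comparable to $\Psi(\theta)-1-\theta$.

If $X$ has unbounded variation, this quantity is much larger than $\theta$ as $\theta\to\infty$. If $X$ has bounded variation, then $\Psi(\theta)\asymp1+\theta$, while $\psi(\theta)/\theta$ and $\psi(i\theta)/(i\theta)$ tend to the positive drift. This proves the first two claims for large arguments. For bounded arguments, use $\psi\ge q$ on $[\Phi(q),\infty)$ and $\operatorname{Re}(q-\psi(i\lambda))\ge q$.

Finally, $e^{-\Phi(q)x}W(x)$ is the renewal function of a killed subordinator with exponent $\phi(\theta)=(\psi(\theta+\Phi(q))-q)/\theta$. It is therefore comparable to $1/\phi(1/x)$ by [5, Proposition 1.4]. ∎

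For integers $j,k\ge0$, define
$$\ell_j=\frac{2^{j(1+\nu)}}{\Psi(2^j)}\asymp2^{j\nu}W(2^{-j}),\qquad \Lambda_k=\sum_{j=0}^k\ell_j\asymp\Lambda(2^{-k}).$$
Thus (D) says that $\sum_j\ell_j=\infty$. By Assumption 2(ii), there is $\gamma\in(0,1)$ such that
$$\ell_j\lesssim2^{\gamma(j-k)}\ell_k\quad(j\ge k),\qquad \sum_{j\le k}2^{-j\nu}\Psi(2^j)\lesssim2^{-k\nu}\Psi(2^k). \tag{2.1}$$

### 2.2. Value functions

Let $\mathcal B$ be the separable Banach space of continuous $f$ with $f(x)=o(|x|)$ at infinity, normed by $\|f\|_*=\sup_x|f(x)|/(1+|x|)$. By stationarity, $g\in\mathcal B$ almost surely and $\|g\|_*$ has all moments.

Write $v_f$ and $\Gamma_f$ for the value function and stopping region of $f\in\mathcal B$. Since $\mathbb E_0\sup_te^{-qt}|X_t|<\infty$,
$$\|v_f-v_{f'}\|_*\lesssim\|f-f'\|_*,\qquad \|v_f-v_{f'}\|_\infty\le\|f-f'\|_\infty. \tag{2.2}$$
For compactly supported $f$, translation invariance shows that $v_f$ is bounded and uniformly continuous. By density, $v_f\in\mathcal B$ for all $f\in\mathcal B$. The first entry into $\Gamma_f$ is optimal [20, Chapter 3], that is, $v_f=H_{\Gamma_f}f$.

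We shall twice use the following consequence. If $w\in\mathcal B$ is $q$-excessive and $H_{\Gamma_f}w=w$, then
$$v_{f+w}=v_f+w\quad\text{and}\quad\Gamma_{f+w}=\Gamma_f. \tag{2.3}$$
Indeed, excessivity gives $v_{f+w}\le v_f+w$, and stopping on $\Gamma_f$ gives equality.

### 2.3. Gaussian calculus

Let $g(x)=\bar g+\int e^{i\lambda x}B(d\lambda)$ be the spectral representation. A *filter with symbol $a$* is the smooth version of
$$Z(x)=\int e^{i\lambda x}a(\lambda)\,B(d\lambda),$$
where $a$ is bounded, Hermitian, and decays faster than every power. Filters are jointly stationary with $g$. We use the frequency bands $A_0=(-1,1)$ and $A_j=\{2^{j-1}\le|\lambda|<2^j\}$ for $j\ge1$.

The Cameron–Martin space $\mathcal H$ consists of the real functions $\varphi(x)=\int e^{i\lambda x}\mathcal F\varphi(\lambda)\,d\lambda$ with
$$\|\varphi\|_{\mathcal H}^2=\int|\mathcal F\varphi|^2s^{-1}\,d\lambda<\infty.$$
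To each $\varphi\in\mathcal H$ corresponds a centred Gaussian variable $\xi_\varphi$ with variance $\|\varphi\|_{\mathcal H}^2$ and $\operatorname{Cov}(\xi_\varphi,g(x))=\varphi(x)$. If $\mathcal F\varphi$ decays rapidly, then $y\mapsto\xi_{\varphi(\cdot-y)}$ is the filter with symbol $\overline{\mathcal F\varphi}/s$. By scaling, for fixed $\eta\in C_c^\infty$,
$$\|\varepsilon^\nu\eta(\cdot/\varepsilon)\|_{\mathcal H}\lesssim1,\qquad 0<\varepsilon\le1. \tag{2.4}$$

We need three standard results.

**(G1)** (Cameron–Martin.) For $F\ge0$ and $\varphi\in\mathcal H$,
$$\mathbf E F(g+\varphi)=\mathbf E\big[F(g)e^{\xi_\varphi-\|\varphi\|_{\mathcal H}^2/2}\big],\qquad \mathbf EF(g)=\mathbf E\big[F(g+\varphi)e^{-\xi_\varphi-\|\varphi\|_{\mathcal H}^2/2}\big].$$

**(G2)** ([6, Section 5.11], [19, Section 1.3].) If $F$ is Lipschitz on $\mathcal B$, then $\partial_\varphi F=\frac d{dt}F(g+t\varphi)|_{t=0}$ exists almost surely, and $\mathbf E\,\partial_\varphi F=\mathbf E[F\xi_\varphi]$. For a second such pair $(F',\varphi')$,
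$$\mathbf E[(F\xi_\varphi-\partial_\varphi F)(F'\xi_{\varphi'}-\partial_{\varphi'}F')]=\mathbf E[FF']\,\langle\varphi,\varphi'\rangle_{\mathcal H}+\mathbf E[\partial_{\varphi'}F\,\partial_\varphi F'].$$

**(G3)** (Prékopa; Brascamp–Lieb [8].) Marginals of log-concave functions on $\mathbb R^n$ are log-concave. A probability measure on $\mathbb R$ with a log-concave density relative to the standard normal law has variance at most $1$.

Finally, fix an even function $b\in C_c^\infty$ with $\mathbf 1_{[-1,1]}\le b\le\mathbf 1_{[-2,2]}$.

## 3. The representing measure of the value function

Put $\mathcal A=q-\hat{\mathcal L}$. For $\eta\in C_c^\infty$, we have $\hat R\mathcal A\eta=\eta$, and $(1+|x|)\mathcal A\eta$ is integrable by Assumption 1. We write $\mu(\eta)$ for $\int\eta\,d\mu$.

**Proposition 3.1.** *For each $f\in\mathcal B$ there is a non-negative Radon measure $\mu_f$, carried by $\Gamma_f$, such that*
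$$\mu_f(\eta)=\int v_f\,\mathcal A\eta\,dx\quad\text{and}\quad v_f*\eta=R(\mu_f*\eta),\qquad\eta\in C_c^\infty. \tag{3.1}$$
*It has the following properties.*

*(i) $\mu_{f+c}\ge\mu_f$ for every constant $c\ge0$.*

*(ii) If $f\le f'$ with equality on an open set $O$, then $\mu_{f'}\le\mu_f$ on $O$.*

*(iii) Suppose that $f\le f'$ with equality off a compact interval $K$. If $\eta\in C_c$ takes values in $[0,1]$ and vanishes on $K$, then $\mu_{f'}(K)+\mu_{f'}(\eta)\ge\mu_f(K)+\mu_f(\eta)$.*

*(iv) For fixed $\eta\in C_c^\infty$ and $\varepsilon\le1$,*
$$|\mu_f(\eta(\cdot/\varepsilon))-\mu_{f'}(\eta(\cdot/\varepsilon))|\lesssim\varepsilon\Psi(1/\varepsilon)\|f-f'\|_\infty.$$

*Proof.* For $r\ge1$, let $v_f^r$ be the value when stopping is allowed only at the jump times of an independent Poisson process of rate $r$, or never. It satisfies (2.2) uniformly in $r$. Delaying a stopping time until the next Poisson time shows that
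$$v_{rR_{q+r}f}\le v_f^r\le v_f.$$
Hence $v_f^r\to v_f$ in $\mathcal B$.

The Bellman equation is $v_f^r=rR_{q+r}(f\vee v_f^r)$. Applying $I+rR$ and the resolvent identity, we obtain
$$v_f^r=Rm_f^r,\qquad m_f^r:=r(f-v_f^r)^+. \tag{3.2}$$
Thus $\int\eta\,m_f^r\,dx=\int v_f^r\,\mathcal A\eta\,dx$. It follows that $m_f^r\,dx$ converges vaguely to a measure $\mu_f$, and that $m_f^r*\eta\to\mu_f*\eta$ in the norm $\|\cdot\|_*$. This gives (3.1). On a compact set disjoint from $\Gamma_f$, the function $m_f^r$ vanishes for large $r$, so $\mu_f$ is carried by $\Gamma_f$.

For bounded continuous $\rho\ge0$, the function $R\rho$ is excessive, so $v^r_{f+R\rho}\le v_f^r+R\rho$. Therefore
$$m^r_{f+R\rho}\ge m_f^r. \tag{3.3}$$
Taking $\rho$ constant gives (i).

If $f\le f'$, then $v_f^r\le v_{f'}^r$. So $h=m^r_{f'}-m^r_f$ is non-positive wherever $f=f'$, which gives (ii).

In (iii), $h^+$ is integrable, and $Rh\ge0$ implies
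$$\int h^-=q\int Rh^-\le q\int Rh^+=\int h^+.$$
Hence $\int\zeta h\ge\int h\ge0$ for every $\zeta\in C_c$ with $\mathbf 1_K\le\zeta\le1$. Let $r\to\infty$, and then let $\zeta$ decrease to $\mathbf 1_K+\eta$.

For (iv), put $\eta_\varepsilon=\eta(\cdot/\varepsilon)$. We have
$$\|\eta_\varepsilon(\cdot-z)-\eta_\varepsilon+z\eta_\varepsilon'\|_1\lesssim\varepsilon\,\big((z/\varepsilon)^2\wedge|z/\varepsilon|\big).$$
So $\|\mathcal A\eta_\varepsilon\|_1\lesssim\varepsilon\Psi(1/\varepsilon)$, and (2.2) applies. ∎

The random measure $\mu=\mu_g$ is stationary. By (3.1), its mass on a bounded set has all moments, and its intensity is $\bar\mu=q\,\mathbf Ev(0)\in(0,\infty)$.

Let $\omega$ denote $g$ together with any countable family of filters, and let $S_y\omega=\omega(y+\cdot)$. The Palm distribution $\mathbf Q$ is characterised by Campbell's formula
$$\mathbf E\int F(y,S_y\omega)\,\mu(dy)=\bar\mu\int\mathbf Q[F(y,\omega)]\,dy,\qquad F\ge0; \tag{3.4}$$
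see [7]. In particular, $0\in\Gamma$ holds $\mathbf Q$-almost surely.

If $Y$ is continuous, jointly stationary with $g$, and $\mathbf E\sup_{[0,1]}Y^2<\infty$, then
$$\lim_{r\to\infty}\mathbf E[m_g^r(0)Y(0)]=\bar\mu\,\mathbf Q[Y(0)]. \tag{3.5}$$
To see this, write the expectation on the left as $\mathbf E\int bYm^r_g\,dx\big/\int b$. Then use dominated convergence and the bound $\int b\,m_g^r\lesssim\|g\|_*$.

**Proposition 3.2.** *Let $Z$ be a filter with symbol $a$.*

*(i) For each $p\ge1$, uniformly in $y$,*
$$\|Z(y)\|_{L^p(\mathbf Q)}\lesssim\sum_{j\ge0}2^{-j\nu}\sup_{A_j}|a|.$$

*(ii) $\operatorname{Var}_{\mathbf Q}Z(0)\le\operatorname{Var}_{\mathbf P}Z(0)$.*

The first part rests on a self-improving inequality.

**Lemma 3.1.** *If $\varepsilon\le1$, $\varphi\in\mathcal H$ and $\|\varphi\|_\infty\le\varepsilon^\nu$, then*
$$\mathbf E\big[\mu((-\varepsilon,\varepsilon))\,e^{|\xi_\varphi|}\big]\lesssim\varepsilon\,e^{\|\varphi\|_{\mathcal H}^2/2}.$$

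*Proof.* For $\varepsilon>0$, let $M(\varepsilon)$ be the supremum of $\mathbf E\mu_{g+\varphi}((-\varepsilon,\varepsilon))$ over deterministic continuous $\varphi$ with $\|\varphi\|_\infty\le\varepsilon^\nu$. It is finite and non-decreasing. By (G1), it suffices to show that $M(\varepsilon)\lesssim\varepsilon$ for $\varepsilon\le1$.

Put $I=(-\varepsilon,\varepsilon)$, $K=[-2\varepsilon,2\varepsilon]$ and $\beta=\varepsilon^\nu b(\cdot/\varepsilon)$. Given $\varphi$, let
$$f_1=g+\varphi+\varepsilon^\nu,\qquad f_3=g+2\beta,\qquad f_2=f_1\wedge f_3.$$
Then $f_2=f_1$ on $I$ and $f_2=f_3$ off $K$. By Proposition 3.1(i)–(iii),
$$\mu_{g+\varphi}(I)\le\mu_{f_1}(I)\le\mu_{f_2}(I)\le\mu_{f_2}(K)\le\mu_{f_3}(K).$$
So $M(\varepsilon)\le F(2)$, where
$$F(t)=\mathbf E\mu_{g+t\beta}(K)=\mathbf E\big[\mu(K)e^{t\xi_\beta-t^2\|\beta\|^2_{\mathcal H}/2}\big].$$
The Cauchy–Schwarz inequality and (2.4) give $F(2)^2\lesssim F(0)F(4)$. Here $F(0)=4\varepsilon\bar\mu$, and $F(4)\le M(L\varepsilon)$ with $L=3\vee4^{1/\nu}$. Thus, for a constant $c$,
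$$\frac{M(\varepsilon)}\varepsilon\le c\Big(\frac{M(L\varepsilon)}{L\varepsilon}\Big)^{1/2},\qquad\varepsilon\le1.$$
Induction over the intervals $(L^{-n},L^{1-n}]$, $n\ge0$, yields $M(\varepsilon)/\varepsilon\le c^2\vee M(L)$. ∎

*Proof of Proposition 3.2.* (i) Translation multiplies the symbol by $e^{i\lambda y}$, so we may take $y=0$. By Minkowski's inequality, we may also assume that $|a|\le2^{j\nu}\mathbf 1_{A_j}$ and prove a constant bound.

Let $\varepsilon=2^{-j}$ and $I=(-\varepsilon,\varepsilon)$. Each of $Z(x)$ and $\varepsilon Z'(x)$ has the form $\xi_\varphi$ with $\|\varphi\|_{\mathcal H}\lesssim1$ and
$$\|\varphi\|_\infty\le2^{j\nu}\int_{A_j}s\lesssim\varepsilon^\nu.$$
Lemma 3.1, applied to a fixed small multiple of $\varphi$, gives $\mathbf E[\mu(I)|\xi_\varphi|^p]\lesssim\varepsilon$. Therefore
$$2\varepsilon\bar\mu\,\mathbf Q|Z(0)|^p=\mathbf E\int_I|Z|^p\,d\mu\lesssim\mathbf E\Big[\mu(I)\Big(|Z(0)|^p+\frac1\varepsilon\int_I|\varepsilon Z'|^p\,dx\Big)\Big]\lesssim\varepsilon.$$

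(ii) We may assume that $Z(0)=\xi_\varphi$ with $\|\varphi\|_{\mathcal H}=1$. Then $g^\perp=g-\xi_\varphi\varphi$ is independent of $\xi_\varphi$. Under the measure $m_g^r(0)\,\mathbf P$, the variable $\xi_\varphi$ has density
$$\phi(t)=\mathbf E\,m^r_{g^\perp+t\varphi}(0)$$
relative to the standard normal law.

The map $f\mapsto v_f^r(0)$ is a supremum of linear functionals. By (3.2), $f\mapsto m_f^r(0)$ is therefore the positive part of a concave Lipschitz function, and so it is log-concave. Approximate $g^\perp$ by the partial sums of a Gaussian series expansion, which converge in $L^1(\mathbf P;\mathcal B)$. By (G3), $\phi$ is a pointwise limit of log-concave functions, hence log-concave.

By (G3) again, $\xi_\varphi$ has variance at most $1$ under the normalised measure $m_g^r(0)\,\mathbf P$. Now let $r\to\infty$, using (3.5) with $Y=1$, $Z$ and $Z^2$. ∎

## 4. The number of continuation intervals

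Let $P(\varepsilon)=\mathbf P(\Gamma\cap[0,\varepsilon]\ne\varnothing)$. Let $n(\varepsilon)$ be the expected number of components of $C$ that are longer than $\varepsilon$ and have their left endpoint in $[0,1)$.

**Proposition 4.1.** *We have $P(\varepsilon)\asymp\varepsilon\Lambda(\varepsilon)$ for $\varepsilon\le1$, and $n(\varepsilon)\asymp\Lambda(\varepsilon)$ for all small $\varepsilon$. Moreover, almost surely $\Gamma=\operatorname{supp}\mu$, and the following hold.*

*(I) If (D) fails, then $\Gamma$ is locally finite and each of its points is an atom of $\mu$.*

*(II) If (D) holds, then $\mu$ has no atoms and $\Gamma$ is a non-empty perfect set of Lebesgue measure zero.*

**Remark 4.1.** For piecewise smooth functions, the atoms of the representing measure are the defects in continuous or smooth fit [10, Proposition 3.1]. In this sense, fit fails at every stopping point in case (I) and holds everywhere in case (II).

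We first introduce a smoothed count that depends only on $\Gamma$. Let $\rho=b/\int b$, and put
$$\rho_{k,y}(x)=2^k\rho(2^k(x-y)),\qquad N_k(y)=\int\rho_{k,y}\,\hat H_\Gamma\rho_{k,y}\,dx,\qquad c_k=\mathbf EN_k(0). \tag{4.1}$$
We also write
$$\varphi_{k,y}=R\rho_{k,y},\qquad Z_k(y)=\xi_{\varphi_{k,y}},\qquad F_k(y)=\mu(\rho_{k,y}).$$
Since $R$ divides Fourier transforms by $q-\psi(i\lambda)$, it maps $C_c^\infty$ into $\mathcal H$, and $Z_k$ is a filter.

**Lemma 4.1.** *For $\eta,\zeta\in C_c^\infty$, almost surely*
$$\partial_{R\zeta}\,\mu(\eta)=\int\zeta\,\hat H_\Gamma\eta\,dx. \tag{4.2}$$
*Moreover, with $\varepsilon=2^{-k}$,*
$$2^k\mathbf 1\{\Gamma\cap[y-\varepsilon,y]\ne\varnothing\}\lesssim N_k(y)\lesssim2^k\mathbf 1\{\operatorname{dist}(y,\Gamma)\le2\varepsilon\}. \tag{4.3}$$

*Proof.* Stopping on $\Gamma$ gives $v_{g+t\varphi}(x)\ge v(x)+tH_\Gamma\varphi(x)$ for all real $t$, with equality at $t=0$. So for each $x$ we have $\partial_\varphi v(x)=H_\Gamma\varphi(x)$ almost surely. By Fubini's theorem, dominated convergence in (3.1), and (W3),
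$$\partial_{R\zeta}\,\mu(\eta)=\int H_\Gamma R\zeta\cdot\mathcal A\eta\,dx=\int\zeta\,\hat H_\Gamma\hat R\mathcal A\eta\,dx.$$
This is (4.2).

The upper bound in (4.3) is immediate. For the lower bound, take $x_0\in\Gamma\cap[y-\varepsilon,y]$ and $x\in(y,y+\varepsilon/2)$. By (W1), the dual process started at $x$ reaches $x_0$ before exceeding $y+\varepsilon$ with discounted probability at least $W(\varepsilon/2)/W(2\varepsilon)\gtrsim1$. On that event it has entered $\Gamma$ by the time it reaches $x_0$, at a point of $[y-\varepsilon,y+\varepsilon]$. On this interval $\rho_{k,y}\asymp2^k$. Integrating over $x$ proves the bound. ∎

**Lemma 4.2.** *Uniformly in $k,k',y,y'$,*
$$\mathbf Q|Z_k(y)|\lesssim\Lambda_k,\qquad|\langle\varphi_{k,y},\varphi_{k',y'}\rangle_{\mathcal H}|\lesssim\Lambda_k^2,\qquad 2^kP(2^{-k})\asymp c_k\lesssim\Lambda_k.$$

*Proof.* Put $d_j=1\wedge2^{4(k-j)}$. By Lemma 2.1, on $A_j$ we have
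$$|\mathcal F\varphi_{k,y}|\lesssim d_j/\Psi(2^j),\qquad|\mathcal F\varphi_{k',y'}|\lesssim1/\Psi(2^j).$$
So the symbol of $Z_k$ is $\lesssim d_j2^{j\nu}\ell_j$ on $A_j$, and Proposition 3.2(i) gives $\mathbf Q|Z_k(y)|\lesssim\sum_jd_j\ell_j$. The inner product is $\lesssim\sum_jd_j\ell_j^2$. By (2.1), these sums are $\lesssim\Lambda_k$ and $\lesssim\Lambda_k^2$ respectively.

The relation $c_k\asymp2^kP(2^{-k})$ follows from (4.3) and stationarity. Finally, (4.2), (G2) and (3.4) give
$$c_k=\mathbf E[F_k(0)Z_k(0)]=\bar\mu\int\rho_{k,0}(y)\,\mathbf Q[Z_k(y)]\,dy\lesssim\Lambda_k. \tag{4.4}$$
∎

For the lower bound, we show that a small bump in the reward splits the mass of $\mu$ in two. Fix $\varepsilon=2^{-k}$ and put
$$I=[\tfrac3{16}\varepsilon,\tfrac5{16}\varepsilon],\qquad J=[\tfrac18\varepsilon,\tfrac38\varepsilon],\qquad d=\tfrac34\varepsilon.$$

**Lemma 4.3.** *There is a random variable $Y\ge0$ such that $|g-H_{0,d}g|\le\varepsilon^\nu Y$ on $J$ and $\mathbf E[\mu(I)Y]\lesssim\varepsilon$.*

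*Proof.* Let $g_j$ be the filter with symbol $\mathbf 1_{A_j}$. Put $g^{\rm lo}=\bar g+\sum_{j\le k}g_j$ and $g^{\rm hi}=g-g^{\rm lo}=\sum_{j>k}g_j$.

Apply Dynkin's formula to $g^{\rm lo}$. For $g^{\rm hi}$, note that landing below $-\varepsilon$ requires a jump larger than $\varepsilon$, and apply the compensation formula. By (W1), the required inequality holds with
$$\varepsilon^\nu Y=2\sup_{[-\varepsilon,\varepsilon]}|g^{\rm hi}|+W(\varepsilon)\int_0^\varepsilon\Big(|(q-\mathcal L)g^{\rm lo}(y)|+\int_{z<-\varepsilon}|g^{\rm hi}(y+z)|\,\Pi(dz)\Big)dy.$$

Let $\mathbf E_I$ denote expectation under $\mu(I)\mathbf P/\mathbf E\mu(I)$. By (3.4), Proposition 3.2(i) holds for this measure too. Together with (2.1), it gives, for every $y$,
$$\mathbf E_I|(q-\mathcal L)g^{\rm lo}(y)|\lesssim\sum_{j\le k}2^{-j\nu}\Psi(2^j)\lesssim\varepsilon^\nu\Psi(1/\varepsilon),\qquad\mathbf E_I|g^{\rm hi}(y)|\lesssim\varepsilon^\nu.$$
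Since $\Pi(-\infty,-\varepsilon)\le\Psi(1/\varepsilon)$ and $\varepsilon W(\varepsilon)\Psi(1/\varepsilon)\lesssim1$, the integral term has mean $\lesssim\varepsilon^\nu$.

For the supremum, fix $p>1\vee\nu^{-1}$ and use
$$\sup_{[-\varepsilon,\varepsilon]}|g_j|^p\le|g_j(0)|^p+p\int_{-\varepsilon}^\varepsilon|g_j|^{p-1}|g_j'|\,dx.$$
Hölder's inequality and Proposition 3.2(i) give $\mathbf E_I\sup_{[-\varepsilon,\varepsilon]}|g_j|\lesssim2^{-j\nu}2^{(j-k)/p}$ for $j>k$. The sum over $j>k$ is $\lesssim\varepsilon^\nu$. Hence $\mathbf E_IY\lesssim1$. ∎

For $h\ge0$, let $B_{k,h}$ be the set of $f\in\mathcal B$ for which both open halves of $[0,2^{-k}]$ have $\mu_f$-mass greater than $h$.

**Lemma 4.4.** *For each $\vartheta>0$ there is $c(\vartheta)>0$ such that, for all $k\ge0$ and $h\ge0$,*
$$\mathbf E(\mu(I)-2h)^+\ge\vartheta2^{-k}\quad\Longrightarrow\quad\mathbf P(g\in B_{k,h})\ge c(\vartheta)\,2^{-k}\ell_k.$$

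*Proof.* Let $\eta(x)=b(16x/\varepsilon-4)$, so that $\mathbf 1_I\le\eta\le\mathbf 1_J$. Let $\beta=\varepsilon^\nu\eta(\cdot-\varepsilon/2)$. This function vanishes off $K=J+\varepsilon/2$, and $\beta(d)=\varepsilon^\nu$. Put $w(t)=\mu_{g+t\beta}(\eta)$ for $t\ge0$.

For $x\in J$, Lemma 4.3 and (W1) give
$$v_{g+t\beta}(x)\ge H_{0,d}(g+t\beta)(x)\ge g(x)+\varepsilon^\nu\Big(t\,\frac{W(\varepsilon/8)}{W(\varepsilon)}-Y\Big).$$
So there is a constant $L$ such that $J$ misses $\Gamma_{g+t\beta}$ when $t>LY$. For these $t$ we have $w(t)=0$.

By Proposition 3.1(iv), $w$ has Lipschitz constant $\lesssim1/\ell_k$. Since $w(0)\ge\mu(I)$, the set
$$\{t\in[0,LY]:h<w(t)<w(0)-h\}$$
has length $\gtrsim\ell_k(\mu(I)-2h)^+$. For $t$ in this set, $\mu_{g+t\beta}(J)>h$. Also $\mu_{g+t\beta}(K)\ge w(0)-w(t)>h$ by Proposition 3.1(iii). Thus $g+t\beta\in B_{k,h}$.

By (G1), for every $t$,
$$\mathbf P(g\in B_{k,h})=\mathbf E\big[\mathbf 1_{B_{k,h}}(g+t\beta)\,e^{-t\xi_\beta-t^2\|\beta\|_{\mathcal H}^2/2}\big].$$
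Fix $N>0$, average over $t\in[0,LN]$, and restrict to the event $G=\{Y+|\xi_\beta|\le N\}$. By (2.4), there is $c'_N>0$, independent of $k$ and $h$, such that
$$\mathbf P(g\in B_{k,h})\ge c'_N\,\ell_k\,\mathbf E[(\mu(I)-2h)^+;G].$$
Lemmas 3.1 and 4.3 give $\mathbf E[\mu(I);G^c]\lesssim\varepsilon/N$. Choose $N$ so that $\mathbf E[\mu(I);G^c]\le\vartheta\varepsilon/2$ for all $k$. ∎

*Proof of Proposition 4.1.* Lemma 4.4 applies with $h=0$ and $\vartheta=\bar\mu/8$. When $g\in B_{k,0}$, both halves of $[0,2^{-k}]$ meet $\Gamma$. Inclusion–exclusion gives
$$2^{k+1}P(2^{-k-1})\ge2^kP(2^{-k})+c(\vartheta)\,\ell_k.$$
Since $P(1)>0$ and $\ell_{k+1}\lesssim\ell_k$, we get $2^kP(2^{-k})\gtrsim\Lambda_k$. With Lemma 4.2 and monotonicity,
$$c_k\asymp\Lambda_k,\qquad P(\varepsilon)\asymp\varepsilon\Lambda(\varepsilon). \tag{4.5}$$

By (2.1), $P(t\varepsilon)\lesssim t^{1-\gamma}P(\varepsilon)$ for $t,\varepsilon\le1$. In particular, $\Gamma$ has Lebesgue measure zero. It is non-empty because $H_\Gamma g=v>0$, so by stationarity it is unbounded in both directions. Computing the mean length of $\Gamma+[0,\varepsilon]$ per unit interval gives
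$$P(\varepsilon)=\int_0^\varepsilon n(x)\,dx.$$
Hence $\varepsilon n(\varepsilon)\le P(\varepsilon)$. For a small fixed $t$, we also have $\varepsilon n(t\varepsilon)\ge P(\varepsilon)-P(t\varepsilon)\ge P(\varepsilon)/2$. Since $\Lambda(t\varepsilon)\asymp\Lambda(\varepsilon)$, this proves that $n\asymp\Lambda$ near zero.

On the event $F_k(y)=0$, the non-negative function $t\mapsto\mu_{g+t\varphi_{k,y}}(\rho_{k,y})$ has a minimum at $0$. By Lemma 4.1, almost surely on this event $N_k(y)=0$, and so $\Gamma$ misses $[y-2^{-k},y]$. Taking all $k$ and all rational $y$ shows that $\Gamma=\operatorname{supp}\mu$.

If (D) fails, Fatou's lemma gives
$$\mathbf E\,\#(\Gamma\cap[0,1))\le\liminf_k2^kP(2^{-k})<\infty,$$
which proves (I).

For (II), suppose that $\mu$ has an atom with positive probability. Then for some $h>0$, the atoms of mass at least $3h$ have positive intensity. The quantity $(\mu(I)-2h)^+$ is at least $h$ times their number in $I$. By Lemma 4.4, $2^k\mathbf P(g\in B_{k,h})\ge c\,\ell_k$ for all $k$, with $c>0$.

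Call a dyadic interval *split* if both its open halves have mass greater than $h$. By induction on the dyadic tree, an open dyadic interval containing $l\ge1$ split intervals has mass greater than $(l+1)h$. Therefore
$$\sum_k2^k\,\mathbf P(g\in B_{k,h})\le\bar\mu/h,$$
and (D) fails. So under (D) the measure $\mu$ has no atoms, and its support is perfect. ∎

## 5. Necessary condition

**Proposition 5.1.** *If (D) fails, then there is no $x\in\mathbb R$ for which $v(x)$ is almost surely equal to a Borel function of $\Gamma$.*

Assume in this section that (D) fails. Then $W(0)=0$, so the last part of (W2) applies. We shall add the potential $u_y$ at a stopping point $y$. This point depends on the reward, so (G1) cannot be used directly.

**Lemma 5.1.** *If $A\subset\mathcal B$ is Borel and $\mathbf Q(g\in A)=0$, then $\mathbf Q(g+u_0\in A)=0$.*

*Proof.* Let $F:\mathcal B\to[0,1]$ be continuous, and let $\varphi=\varphi_{k,0}$. By (3.3) and (G1),
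$$\begin{aligned}\mathbf E\big[m_g^r(0)F(g+\varphi)e^{-Z_k(0)}\big]&\le\mathbf E\big[m^r_{g+\varphi}(0)F(g+\varphi)e^{-Z_k(0)}\big]\\&=e^{\|\varphi\|_{\mathcal H}^2/2}\,\mathbf E[m_g^r(0)F(g)].\end{aligned}$$
By (3.5),
$$\mathbf Q\big[F(g+\varphi)e^{-Z_k(0)}\big]\le e^{\|\varphi\|_{\mathcal H}^2/2}\,\mathbf Q[F(g)].$$
Since $\Lambda_k$ is bounded, Lemma 4.2 bounds $\|\varphi\|_{\mathcal H}$ and $\mathbf Q|Z_k(0)|$ uniformly in $k$. Splitting according to whether $Z_k(0)\le N$, we find
$$\mathbf Q[F(g+\varphi_{k,0})]\lesssim e^N\mathbf Q[F(g)]+1/N,\qquad N>0.$$
As $k\to\infty$, we have $\varphi_{k,0}\to u_0$ in $\mathcal B$, so the same bound holds for $\mathbf Q[F(g+u_0)]$.

For closed $A$, let $F$ decrease to $\mathbf 1_A$, and then let $N\to\infty$. The general case follows by inner regularity. ∎

*Proof of Proposition 5.1.* Suppose that $A=\{f:v_f(x)\ne\Theta(\Gamma_f)\}$ is $\mathbf P$-null for some Borel function $\Theta$. By (3.4), there is $y$ with $\mathbf Q(S_{-y}g\in A)=0$. By Lemma 5.1, $\mathbf Q$-almost surely the function $f=S_{-y}g$ satisfies
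$$f\notin A,\qquad f+u_y\notin A,\qquad y\in\Gamma_f.$$
Since $T_{\Gamma_f}\le T_{\{y\}}$, (W2) and the strong Markov property give $H_{\Gamma_f}u_y=u_y$. By (2.3),
$$v_f(x)+u_y(x)=\Theta(\Gamma_{f+u_y})=\Theta(\Gamma_f)=v_f(x).$$
This contradicts $u_y(x)>0$. ∎

## 6. Sufficient condition

The functions $N_k$ in (4.1) are computed from $\Gamma$ alone. The numbers $c_k$ and $\bar\mu$ are deterministic.

**Proposition 6.1.** *Assume (D), and choose $k_1<k_2<\cdots$ with $\Lambda(2^{-k_{i+1}})\ge2\Lambda(2^{-k_i})$. Then almost surely*
$$\frac{\bar\mu}n\sum_{i=1}^n\frac{N_{k_i}(y)}{c_{k_i}}\,dy\longrightarrow\mu(dy)\quad\text{vaguely as }n\to\infty. \tag{6.1}$$
*Consequently $\mu$ and $v=\lim_kR(\mu*\rho_{k,0})$ are almost surely equal to Borel functions of $\Gamma$.*

Fix a non-negative $\chi\in C_c^1$, and put
$$D_k=\int\chi(y)\big(F_k(y)Z_k(y)-N_k(y)\big)\,dy.$$

**Lemma 6.1.** *For $k\le k'$, we have $|\mathbf E[D_kD_{k'}]|\lesssim\Lambda_k^2$.*

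*Proof.* By (G2) and (4.2), $\mathbf E[D_kD_{k'}]$ is the integral against $\chi(y)\chi(y')\,dy\,dy'$ of
$$\mathbf E[F_k(y)F_{k'}(y')]\,\langle\varphi_{k,y},\varphi_{k',y'}\rangle_{\mathcal H}+\mathbf E\Big[\int\rho_{k',y'}\hat H_\Gamma\rho_{k,y}\,dx\int\rho_{k,y}\hat H_\Gamma\rho_{k',y'}\,dx\Big].$$
For a fixed compact set $K$ and every $k$, we have $\int\chi F_k\,dy\le\|\chi\|_\infty\,\mu(K)$. By Lemma 4.2, the first term contributes $\lesssim\Lambda_k^2$.

In the second term, the first factor is $\lesssim2^k\mathbf 1\{\operatorname{dist}(y,\Gamma)\le2^{1-k}\}$. The integral of the second factor over $y'$ is at most $1$, because $\int\rho_{k',y'}(z)\,dy'=1$ for every $z$. So this term contributes $\lesssim2^kP(2^{-k})\lesssim\Lambda_k\lesssim\Lambda_k^2$. ∎

*Proof of Proposition 6.1.* Consider the filter $\tilde Z_k(x)=\int\rho_{k,x}(y)Z_k(y)\,dy$. Since $\rho$ is even, Fubini's theorem gives
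$$\int\chi F_kZ_k\,dy=\int\chi\tilde Z_k\,d\mu+e_k,$$
where
$$e_k=\iint(\chi(y)-\chi(x))\,\rho_{k,x}(y)Z_k(y)\,dy\,\mu(dx).$$
By (3.4) and Lemma 4.2, $\mathbf E|e_k|\lesssim2^{-k}\Lambda_k$.

Define the filter $U_n=\frac{\bar\mu}n\sum_{i\le n}\tilde Z_{k_i}/c_{k_i}$. Then
$$\frac{\bar\mu}n\sum_{i\le n}\frac1{c_{k_i}}\int\chi N_{k_i}\,dy-\mu(\chi)=\int\chi\,(U_n-1)\,d\mu+\frac{\bar\mu}n\sum_{i\le n}\frac{e_{k_i}-D_{k_i}}{c_{k_i}}. \tag{6.2}$$
By (4.5) and the choice of the $k_i$,
$$\frac{\Lambda_{k_i}^2}{c_{k_i}c_{k_j}}\lesssim2^{-(j-i)},\qquad i\le j. \tag{6.3}$$
Lemma 6.1 and (6.3) show that the last term in (6.2) has $L^1$ norm $\lesssim n^{-1/2}$.

Lemma 4.2 and (6.3) give $\operatorname{Var}_{\mathbf P}U_n(0)\lesssim1/n$, and (4.4) gives $\mathbf Q[U_n(0)]=1$. By Proposition 3.2(ii), the variance bound also holds under $\mathbf Q$. Hence
$$\mathbf E\Big|\int\chi\,(U_n-1)\,d\mu\Big|\le\bar\mu\,\|\chi\|_1\,\mathbf Q|U_n(0)-1|\lesssim n^{-1/2}.$$

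Thus (6.2) has $L^1$ norm $\lesssim n^{-1/2}$, and it tends to zero almost surely along $n=l^3$. The summands on its left side are non-negative and $(l+1)^3/l^3\to1$, so the convergence holds along all $n$. Applying this to a countable convergence-determining family of functions $\chi$ proves (6.1). The formula for $v$ follows from (3.1) and the continuity of $v$. ∎

**Remark 6.1.** Since $g=v$ on $\Gamma$, under (D) the stopping region also determines the reward collected at each of its points.

## 7. Examples

### 7.1. An Ornstein–Uhlenbeck reward

Let $g$ be a stationary Ornstein–Uhlenbeck process, so that $\nu=1/2$. Our results then apply to every process satisfying Assumption 1. Lemma 2.1 gives the following table.

| Process | Order of $W(x)$ at $0$ | Order of $n(\varepsilon)$ | Does $\Gamma$ determine $v$? |
|---|---|---|---|
| bounded variation | $1$ | $\varepsilon^{-1/2}$ | yes |
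| stable, $1<\alpha<3/2$ | $x^{\alpha-1}$ | $\varepsilon^{\alpha-3/2}$ | yes |
| stable, $\alpha=3/2$ | $x^{1/2}$ | $\log(1/\varepsilon)$ | yes |
| stable, $3/2<\alpha<2$ | $x^{\alpha-1}$ | $1$ | no |
| $\sigma>0$ | $x$ | $1$ | no |

To examine the threshold, take $\sigma=0$ and
$$\Pi(dz)=|z|^{-5/2}\big(\log(e/|z|)\big)^{\kappa}\,\mathbf 1_{(-1,0)}(z)\,dz,\qquad\kappa\in\mathbb R.$$
Then $\ell_j\asymp(1+j)^{-\kappa}$, so $\Gamma$ determines $v$ exactly when $\kappa\le1$. At $\kappa=1$, recovery is possible although $n(\varepsilon)$ grows only like $\log\log(1/\varepsilon)$.

One might expect recovery to fail as soon as $u_0\in\mathcal H$. That condition is $\sum_j\ell_j^2<\infty$, which here means $\kappa>1/2$. So for $1/2<\kappa\le1$, adding $u_y$ at a fixed point $y$ preserves the null sets of $\mathbf P$, and yet $\Gamma$ determines $v$.

### 7.2. Smoother rewards

The next result shows that Assumption 2(ii) cannot simply be dropped.

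**Corollary 7.1.** *Suppose that Assumptions 1 and 2(i) hold, and that $\psi(\theta)\asymp\theta^\alpha$ at infinity for some $\alpha\in[1,2]$. Then $\Gamma$ determines $v$ if $\alpha-1\le\nu<\alpha$. It does not if $\nu<\alpha-1$ or $\nu>\alpha$.*

*Proof.* For $\nu<\alpha$, apply Propositions 5.1 and 6.1 with $W(x)\asymp x^{\alpha-1}$.

Let $\nu>\alpha$. The stationary process
$$G(x)=q\bar g+\int e^{i\lambda x}(q-\psi(i\lambda))\,B(d\lambda)$$
has spectral density comparable to $(1+|\lambda|)^{-1-2(\nu-\alpha)}$. So it has a version in $\mathcal B$, and $g=RG$. Choose $L$ so that the event $\{|G|\le h\}$ has positive probability, where $h(x)=L\sqrt{1+x^2}$.

Put $\eta=b\,Rh\in C_c^\infty$. Off $[-2,2]$ we have $(q-\mathcal L)\eta\le0$. We may therefore choose a non-negative $\zeta\in C_c^\infty$ with $\zeta\ge(q-\mathcal L)\eta$. On the event above,
$$g+R\zeta+(1-b)Rh=R\big(G+h+\zeta-(q-\mathcal L)\eta\big)$$
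is the potential of a non-negative function. It dominates $g+R\zeta$ and equals it on $[-1,1]$, so $[-1,1]\subset\Gamma_{g+R\zeta}$. By (G1), $\mathbf P([-1,1]\subset\Gamma)>0$.

When $[-1,1]\subset\Gamma$, (2.3) applies with $w=R\rho_{1,0}>0$. Adding $w$ to $g$ then changes $v$ but not $\Gamma$. Since $w\in\mathcal H$, this shift preserves null sets, so $v$ is not almost surely a function of $\Gamma$. ∎

Our arguments do not decide the endpoint $\nu=\alpha$.
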